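# The price of accurate risk sets in online censored quantile regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online censored quantile regression update of Deng, Li, Sun and Zhang when its risk sets are computed from the running estimate instead of a fresh fit to each batch. This substitution is cheaper and makes the risk sets far more accurate, yet it makes the final estimator less efficient. We determine the loss exactly through a Bahadur representation that allows arbitrary batch sizes after the first batch. Oracle efficiency holds if and only if one batch contains almost all the data. Small batches are the worst case. Without covariates, their variance is Greenwood's formula with a Bessel function inserted, and the loss is unbounded in the upper tail. Risk sets built from the full-data fit, or from the true coefficients, are worse still. Finally, a closed-form correction restores oracle equivalence, even when observations arrive one at a time.

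## 1 Introduction

Quantile regression lets a covariate act differently on short and long survival times. For right censored data, Portnoy (2003) generalized the Kaplan–Meier estimator, and Peng and Huang (2008) generalized the Nelson–Aalen estimator. He et al. (2022) smoothed the latter and treated growing dimension. These methods are sequential: the fit at one quantile level uses the fits at all lower levels. In the Peng–Huang method, the lower fits determine who is still at risk.

For data arriving in streams, Schifano et al. (2016) and Luo and Song (2020) developed estimators that retain only summaries of past batches. Deng et al. (2025) brought this approach to censored quantile regression. At each level they replace the past by a quadratic function and add the Peng–Huang loss of the current batch. The risk sets in that loss come from a separate fit to the current batch alone, so every batch must be large. Huang et al. (2026) proposed a smoothed closed-form update in which the past supplies a pilot value for the current batch.

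The construction of Deng et al. invites a question. An estimate of the lower quantiles based on the whole stream is already in memory. What happens if it is used in the risk sets? To our knowledge this has not been studied. We show that the estimator remains root-$N$ consistent, where $N$ is the total sample size, but that its limit changes. If the oracle limit is $A^{-1}\Phi\Omega$, as in Deng et al., then with small batches the new limit is
$$A^{-1}\sum_{d\ge0}(\Phi-I)^d\,\Phi\,\Omega_d,$$
where $\Omega_0,\Omega_1,\dots$ are independent copies of the Gaussian process $\Omega$. We also find the covariance for every batch schedule, compare four choices of risk sets, and show how to remove the loss.

There are two main difficulties. First, the loss is nonsmooth, the same batch determines both the risk sets and the update, and a batch may contain one observation. We handle this with an oscillation bound whose sum over batches is of order $N^{1/3}$, up to logarithms, for every schedule. Second, errors propagate across both levels and batches. We separate the two directions into commuting Volterra and averaging operators.

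Several ingredients have precedents.

- Estimating a nuisance parameter can be better than knowing it (Pierce, 1982; Henmi and Eguchi, 2004).
- West (1996) calculated the effect of a recursively estimated parameter on an average of forecast errors. This is the two-stage analogue of our term $d=1$.
- Stochastic approximation with a suboptimal gain has an inflated covariance (Fabian, 1968; Walk, 1977).
- For equal batches, the operator identity in Proposition 2 goes back to Brown, Halmos and Shields (1965). A continuous counterpart is the Brownian transform of Jeulin and Yor (1990).

Our contribution is the exact law and its dependence on the schedule for the nonsmooth Peng–Huang system, in which the number of coupled levels diverges.

Section 2 defines the estimators and Section 3 describes their computation. Section 4 states the main theorems, Section 5 evaluates the loss numerically, and Section 6 discusses limitations. All proofs are in the Supplementary Material that follows.

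## 2 Methodology

### 2.1 Review of the sequential estimating equation

Let $T$ be the event time, $T_c$ the censoring time, and $Z\in\mathbb R^p$ a covariate vector with first entry 1. Given $Z$, the time $T$ is continuous and independent of $T_c$. We observe independent copies of $(Y,\Delta,Z)$, where $Y=\log\min(T,T_c)$ and $\Delta=1\{T\le T_c\}$. The model is
$$P\{\log T\le Z^{\rm T}\beta_0(\tau)\mid Z\}=\tau,\qquad \tau\in\mathcal T=[\tau_L,\tau_U]\subset(0,1).$$
A *path* is a bounded function on $\mathcal T$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and its supremum over $\mathcal T$ for paths. The positive constants $c$ and $C$ do not depend on $N$, the batches or the grid.

Put $H(u)=-\log(1-u)$, $\nu_i(\beta)=Z_i\Delta_i1\{Y_i\le Z_i^{\rm T}\beta\}$ and $\rho_i(\beta)=Z_i1\{Y_i\ge Z_i^{\rm T}\beta\}$. For paths $\beta$ and $\gamma$, define
$$\psi_i(\beta,\gamma)(\tau)=\nu_i(\beta(\tau))-\tau_LZ_i-\int_{\tau_L}^{\tau}\rho_i(\gamma(u))\,dH(u).$$
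We assume that there is no censoring below level $\tau_L$. Then $\eta_i=\psi_i(\beta_0,\beta_0)$ is a bounded, mean-zero counting process martingale in $\tau$. Its covariance measure is
$$\Upsilon(du)=\tau_LW(\tau_L)\,\delta_{\tau_L}(du)+W(u)\,dH(u),\qquad W(u)=E[ZZ^{\rm T}1\{Y\ge Z^{\rm T}\beta_0(u)\}].$$

Let $f_1(\cdot\mid Z)$ and $f_0(\cdot\mid Z)$ be the conditional subdensities of $Y$ on $\{\Delta=1\}$ and $\{\Delta=0\}$. Define
$$A(\tau)=E[ZZ^{\rm T}f_1(Z^{\rm T}\beta_0(\tau)\mid Z)],\qquad J(\tau)=-E[ZZ^{\rm T}(f_0+f_1)(Z^{\rm T}\beta_0(\tau)\mid Z)],$$
$$G=JA^{-1},\qquad (Vx)(\tau)=\int_{\tau_L}^{\tau}G(u)x(u)\,dH(u),\qquad \Phi=(I-V)^{-1}.$$
The inverse exists because $\|V^d\|\le C^d/d!$. Under the conditions of Section 4, the mean $\Psi=E\psi_i$ satisfies
$$\Psi(\beta,\gamma)=A(\beta-\beta_0)-VA(\gamma-\beta_0)+O(\|\beta-\beta_0\|^2+\|\gamma-\beta_0\|^2).\tag{1}$$

Take a grid $\tau_L=\tau_0<\dots<\tau_K=\tau_U$ with mesh $m$, and put $h_r=H(\tau_{r+1})-H(\tau_r)$. Estimated paths are right-continuous step functions on this grid. The loss of a data set $D$ at level $\tau_k$, with risk sets determined by $\gamma$, is
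$$l_k(\beta;D,\gamma)=\sum_{i\in D}\Big[\Delta_i(Z_i^{\rm T}\beta-Y_i)_+-\beta^{\rm T}\Big\{\tau_LZ_i+\sum_{r<k}h_r\rho_i(\gamma(\tau_r))\Big\}\Big].$$
The Peng–Huang estimator minimizes $l_0,\dots,l_K$ in turn, using its own earlier values as $\gamma$. When computed from all $N$ observations it is called the *oracle* and denoted by $\widetilde\beta$.

### 2.2 Online estimation with general risk sets

The data arrive in batches $D_1,\dots,D_B$ of deterministic sizes $n_1,\dots,n_B$, which may depend on $N$. Write
$$N_b=\sum_{j\le b}n_j,\quad N_0=0,\quad N=N_B,\quad q_b=\frac{N_{b-1}}{N_b},\quad \tilde n=\max_bn_b,\quad \ell=\log N.$$
Up to scaling and the starting level, the update of Deng et al. is, for $k=0,\dots,K$,
$$\widehat\beta_b(\tau_k)\in\arg\min_\beta\Big[\frac{N_{b-1}}2\{\beta-\widehat\beta_{b-1}(\tau_k)\}^{\rm T}\widehat\Gamma_{b-1}(\tau_k)\{\beta-\widehat\beta_{b-1}(\tau_k)\}+l_k(\beta;D_b,\gamma_b)\Big].\tag{2}$$
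The matrix $\widehat\Gamma_b$ estimates $A$ and is defined in Section 3.1. Any minimizer may be selected measurably from the data seen so far, and the estimate is set to zero if none exists. The step path $\gamma_b$ is a function of $D_1,\dots,D_b$. We consider four choices, in increasing order of accuracy on a long stream:

1. **Local:** $\gamma_b$ is the Peng–Huang fit to $D_b$. This is the choice of Deng et al.
2. **Recursive:** $\gamma_b=\widehat\beta_b$. This is well defined because $l_k$ uses only lower levels.
3. **Running oracle:** $\gamma_b$ is the Peng–Huang fit to $D_1\cup\dots\cup D_b$.
4. **True:** $\gamma_b$ equals $\beta_0$ on the grid.

The last two are benchmarks and are not available online.

**Proposition 1.** *Assume (C1)–(C4) of Section 4. Suppose that the risk sets are recursive, or that with probability tending to one*
$$\|\gamma_b-\beta_0\|\le\ell\sqrt{n_b}/N_b\quad\text{for all }b.\tag{3}$$
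*Then, with probability tending to one, all minimizers in (2) exist and, for all $b$,*
$$A(\widehat\beta_b-\beta_0)=-\frac1{N_b}\sum_{i\le N_b}\eta_i+VA\sum_{j\le b}\frac{n_j}{N_b}(\gamma_j-\beta_0)+r_b,\qquad\|r_b\|\le C(\ell^6N_b^{-2/3}+m).\tag{4}$$
*On the same event, the matrices of Section 3.1 satisfy*
$$\|\widehat\Gamma_b-A\|+\|\widehat J_b-J\|+\|\widehat W_b-W\|\le C\ell^3N_b^{-1/6}.\tag{5}$$
*In the recursive case the event has probability $1-O(N^{-1})$, and on it $\|\widehat\beta_b-\beta_0\|\le C\sqrt{\ell/N_b}$ for all $b$.*

Thus the risk sets matter only through their average error over the stream. To describe that average, give $\mathbb R^B$ the inner product $\langle u,v\rangle=\sum_b(n_b/N)u_bv_b$, with norm $|\cdot|_*$. Define
$$(Pu)_b=\sum_{j\le b}\frac{n_j}{N_b}u_j,\qquad U=P-I,\qquad a_0=(1,\dots,1),\qquad a_d=(U^*)^da_0,$$
where $U^*$ is the adjoint of $U$.

**Proposition 2.** *For every schedule, $UU^*={\rm diag}(q_b)$. Moreover:*

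*(i) For $d\ge1$, we have $\langle a_0,a_d\rangle=0$ and $|a_d|_*\le|a_1|_*$. Also, $\frac12(1-\tilde n/N)\le|a_1|_*^2\le2(1-\tilde n/N)$.*

*(ii) For every square-summable sequence $(\alpha_d)$, $|\sum_d\alpha_da_d|_*^2\le\sum_d\alpha_d^2$.*

*(iii) Suppose that, for some $q\in[0,1]$,*
$$\sum_b(n_b/N)\,|q_b-q|\to0.\tag{6}$$
*Then $\langle a_d,a_e\rangle\to q^d1\{d=e\}$ for all $d$ and $e$, with $0^0=1$.*

Condition (6) holds with $q=1$ whenever $\tilde n/N\to0$, since the sum is then at most $\epsilon+\tilde n/(\epsilon N)$ for every $\epsilon>0$. It holds with $q=1/2$ if each batch doubles the sample and $B\to\infty$.

## 3 Computational Methods and Complexity Analysis

### 3.1 Calculation of the weight matrices

Following Deng et al., we use the least squares device of Zeng and Lin (2008). Fix vectors $\xi_1,\dots,\xi_s$ spanning $\mathbb R^p$, and put $\zeta_l=(\sum_j\xi_j\xi_j^{\rm T})^{-1}\xi_l$. At each grid level, set
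$$\widehat\Gamma_b=q_b\widehat\Gamma_{b-1}+N_b^{-1/2}\,{\rm sym}\sum_{l=1}^s\sum_{i\in D_b}\big\{\nu_i(\widehat\beta_b+\xi_l/\sqrt{N_b})-\nu_i(\widehat\beta_b)\big\}\zeta_l^{\rm T},$$
where sym takes the symmetric part. Unlike their version, this holds the perturbations fixed, subtracts the unperturbed value, and symmetrizes. Define $\widehat J_b$ in the same way with $\rho_i$ in place of $\nu_i$, and set
$$\widehat W_b=q_b\widehat W_{b-1}+N_b^{-1}\sum_{i\in D_b}Z_iZ_i^{\rm T}1\{Y_i\ge Z_i^{\rm T}\widehat\beta_b\}.$$
No initial values are needed because $q_1=0$.

### 3.2 Calculation of a corrected estimator

Run (2) with recursive risk sets and keep the average $\bar\beta=\sum_b(n_b/N)\widehat\beta_b$ of past estimates. When an estimate is requested, compute for $k=0,\dots,K$
$$\check\beta(\tau_k)=\widehat\beta_B(\tau_k)+\widehat\Gamma_B(\tau_k)^{-1}\sum_{r<k}h_r\widehat J_B(\tau_r)\{\check\beta(\tau_r)-\bar\beta(\tau_r)\}.\tag{7}$$
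To first order, this moves the risk sets of all discarded batches to the final estimate.

### 3.3 Computational complexity analysis

The recursive method stores $O(Kp^2)$ numbers besides the current batch. It solves one sequence of $K+1$ convex problems per batch, whereas the local method solves two. The correction takes $O(Kp^3)$ operations and uses no raw data.

## 4 Asymptotic Properties and Variance Estimation

### 4.1 Asymptotic properties

The dimension $p$ is fixed and $N\to\infty$. We use the following conditions.

- **(C1)** $Z$ is bounded and $P\{\Delta=0,\ Y\le Z^{\rm T}\beta_0(\tau_L)\}=0$.
- **(C2)** $f_0(y\mid Z)$ and $f_1(y\mid Z)$ are bounded and Lipschitz in $y$, uniformly in $Z$.
- **(C3)** $\beta_0$ is Lipschitz, and $A(\tau)\succeq\lambda I$ on $\mathcal T$ for some $\lambda>0$.
- **(C4)** $m=o(N^{-1/2})$, $\log K=O(\log N)$, and $\log n_1/\log\log N\to\infty$.

Conditions of the type (C1)–(C3), including the absence of very early censoring, are used by He et al. (2022) and Huang et al. (2026). The mesh condition is that of Peng and Huang. Only the first batch is restricted, and $n_1\ge N^\epsilon$ for any fixed $\epsilon>0$ suffices. Put $\mathcal L_d=(\Phi-I)^d\Phi$.

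**Theorem 1.** *Under (C1)–(C4), the recursive estimator satisfies, uniformly on $\mathcal T$,*
$$\widehat\beta_B-\beta_0=-A^{-1}\sum_{d\ge0}\mathcal L_d\Big\{\frac1N\sum_ba_d(b)\sum_{i\in D_b}\eta_i\Big\}+O_p(\ell^6N^{-2/3}+m).\tag{8}$$
*If (6) holds, then $\sqrt N(\widehat\beta_B-\beta_0)$ converges weakly, in the uniform norm, to*
$$A^{-1}\sum_{d\ge0}q^{d/2}\mathcal L_d\Omega_d,\tag{9}$$
*where the $\Omega_d$ are independent centered Gaussian processes with the covariance function of $\eta_1$.*

The term $d=0$ is the oracle expansion. Let $\Sigma^{(q)}(\tau)$ be the covariance of (9) at $\tau$, so that $\Sigma^{(0)}$ is the oracle covariance. Let $\Sigma_N(\tau)$ be $N$ times the covariance of the leading term in (8).

**Theorem 2.** *Assume (C1)–(C4), use recursive risk sets, and fix $\tau\in(\tau_L,\tau_U]$. Then $\Sigma_N^{-1/2}\sqrt N\{\widehat\beta_B(\tau)-\beta_0(\tau)\}$ is asymptotically standard normal. For every schedule,*
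$$\Sigma^{(0)}\preceq\Sigma_N\preceq\Sigma^{(1)},\qquad c\Big(1-\frac{\tilde n}N\Big)I\preceq\Sigma_N-\Sigma^{(0)}\preceq C\Big(1-\frac{\tilde n}N\Big)I,$$
*where $c$ may depend on $\tau$. In particular, a nonzero linear combination of the coefficients attains the oracle variance if and only if $\tilde n/N\to1$.*

The covariance has a closed form when the fraction at risk,
$$R(u)=P\{Y\ge Z^{\rm T}\beta_0(u)\mid Z\},$$
does not depend on $Z$. Without covariates this holds for every censoring law. For a function $F$, define
$$\mathcal S[F]=R(\tau)^2A(\tau)^{-1}E(ZZ^{\rm T})A(\tau)^{-1}\int_{[\tau_L,\tau]}F\Big(\log\frac{R(u)}{R(\tau)}\Big)\Big\{\frac{\tau_L}{1-\tau_L}\delta_{\tau_L}(du)+\frac{dH(u)}{R(u)}\Big\}.$$
For $p=1$, $\mathcal S[1]$ is Greenwood's asymptotic variance of the log Kaplan–Meier quantile. Let $I_0(2x)=\sum_{d\ge0}x^{2d}/(d!)^2$ be the modified Bessel function. We call a schedule *slow* if its batches are equal, $B\to\infty$, and $B=o(\sqrt{\log N})$.

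**Theorem 3.** *Assume (C1)–(C4) and fix $\tau\in(\tau_L,\tau_U]$.*

*(i) If $R$ does not depend on $Z$, then $\Sigma^{(q)}=\mathcal S[F]$ with $F(L)=I_0(2\sqrt q\,L)$.*

*(ii) If, in addition, the schedule is slow, then the local, recursive, running oracle and true risk sets give limiting covariances $\mathcal S[F]$ with $F(L)$ equal, respectively, to*
$$1\ <\ I_0(2L)\ <\ 1+(e^L-1)^2\ <\ e^{2L}\qquad(L>0).$$

*(iii) Take a slow schedule, with no assumption on $R$. Suppose that $E\|\gamma_b-\beta_0\|\le M/\sqrt{N_b}$ for all $b$ and a fixed $M\ge1$. Then, for some $c>0$ not depending on $M$,*
$$\liminf_{N\to\infty}P\{\sqrt N\,\|\widehat\beta_B(\tau)-\widetilde\beta(\tau)\|\ge c/M\}\ge1/2.$$

In part (ii), the four estimators rank in exactly the reverse order of the accuracy of their risk sets. Part (iii) shows that no other root-$N$ accurate choice reproduces the oracle. Nevertheless, the loss from recursive risk sets can be removed afterwards.

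**Theorem 4.** *Under (C1)–(C4), the corrected estimator (7) satisfies*
$$\|\check\beta-\widetilde\beta\|=O_p(\ell^6N^{-2/3}+m)=o_p(N^{-1/2}).$$

This gives oracle equivalence with no condition on $B$ or on $n_2,\dots,n_B$.

### 4.2 Variance estimation

Inference based on $\check\beta$ needs no bootstrap. Put $\widehat G_k=\widehat J_B(\tau_k)\widehat\Gamma_B(\tau_k)^{-1}$, $\Xi_0=\tau_L\widehat W_B(\tau_0)$, and
$$\Xi_{k+1}=(I+h_k\widehat G_k)\,\Xi_k\,(I+h_k\widehat G_k)^{\rm T}+h_k\widehat W_B(\tau_k).$$
This is a first-order scheme for $d\Xi=(G\Xi+\Xi G^{\rm T}+W)\,dH$ with $\Xi(\tau_L)=\tau_LW(\tau_L)$. By (S5) below, the solution of that equation is $A\Sigma^{(0)}A$. Therefore (5) and Gronwall's inequality show that $\widehat\Gamma_B(\tau_k)^{-1}\Xi_k\widehat\Gamma_B(\tau_k)^{-1}$ is consistent for $\Sigma^{(0)}(\tau_k)$, uniformly in $k$.

## 5 Numerical illustration

We evaluate the formulas of Theorem 3 for $R(u)=(1-u)^\alpha$ and $\tau_L\to0$. The case $\alpha=1$ has no censoring below the target level. The case $\alpha>1$ is a limit of designs in which, after a short initial period, the censoring hazard is $\alpha-1$ times the event hazard. The variance ratio to the oracle depends only on $R=R(\tau)$ and equals
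$$\frac1{1-R}\int_0^{\log(1/R)}e^{-L}F(L)\,dL.$$

**Table 1.** Asymptotic variance relative to the oracle. The entries are evaluations of the formula, not simulation results.

| Risk sets | $R=0.5$ | $R=0.25$ | $R=0.1$ | $R=0.01$ |
|---|---|---|---|---|
| Local, or recursive with correction | 1 | 1 | 1 | 1 |
| Recursive | 1.14 | 1.56 | 2.73 | 15.9 |
| Running oracle | 1.23 | 2.30 | 6.88 | 92.7 |
| True | 2 | 4 | 10 | 100 |

The column $R=0.25$ corresponds to the median under 50% censoring. There, a nominal 95% interval that combines the uncorrected recursive estimator with the oracle variance has limiting coverage of about 88%. Since $I_0(2L)\sim e^{2L}/\sqrt{4\pi L}$, the recursive ratio grows like $R^{-1}\{4\pi\log(1/R)\}^{-1/2}$ as $R\to0$.

## 6 Discussion

An early observation affects the recursive risk sets of every later batch, while a late observation affects few. The weights $a_d$ record this unequal treatment, which is the source of the extra variance. Local risk sets treat all batches alike. Theorem 3 therefore supports the local fits of Deng et al., and Theorem 4 shows how to do without them.

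Our results have limits. We assume a fixed dimension, exact minimization in (2), and no censoring below a positive level. The comparison of all four choices is proved only for slow schedules, although the results for recursive risk sets cover every schedule satisfying (C4). Efficiency is measured against the Peng–Huang estimator, not a semiparametric bound. We have not studied finite-sample performance.

## Supplementary Material

Let $\mathcal F_b$ be the $\sigma$-field generated by the first $b$ batches. We repeatedly use the integral comparison
$$\sum_{j\le b}n_jN_j^{-a}\le N_b^{1-a}/(1-a),\qquad0\le a<1.\tag{S1}$$
A bound holds *with high probability* if, for each $a>0$, its constant can be chosen so that it fails with probability $O(N^{-a})$. Polynomially many such bounds with common constants hold simultaneously with high probability. Throughout, $N$ is large.

Collect $Z_i$, $\nu_i(\beta)$ and $Z_iZ_i^{\rm T}1\{Y_i\ge Z_i^{\rm T}\beta\}$ into a vector $g_i(\beta)$. Its entries include those of $\rho_i(\beta)$. Define
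$$\mathbb G_b(\beta)=\sum_{i\in D_b}\{g_i(\beta)-Eg_i(\beta)\},\qquad t_b(\beta)=\#\{i\in D_b:Y_i=Z_i^{\rm T}\beta\},$$
$$\delta_b=\frac{\ell^3\sqrt{n_b}}{N_b},\qquad\omega_b(\theta)=\sup_{\|\beta-\theta\|\le\delta_b}\big\{\|\mathbb G_b(\beta)-\mathbb G_b(\theta)\|+t_b(\beta)\big\}.$$
Lemma S1 in Section C bounds these quantities.

### A. Proofs of the propositions

**Proof of Proposition 1.** Let $\mathcal E_b$ be the event that
$$\|\widehat\beta_b-\beta_0\|\le\ell^2N_b^{-1/2}\quad\text{and}\quad\|\widehat\Gamma_b-A\|\le\ell^4N_b^{-1/6}.$$
Define three $\mathcal F_{b-1}$-measurable step paths by their values on the grid:

- $\theta_b=\beta_0+q_b(\widehat\beta_{b-1}-\beta_0)$ if $b\ge2$ and $\mathcal E_{b-1}$ holds, and $\theta_b=\beta_0$ otherwise.
- $\theta_b'=\theta_b$ in the recursive case, and $\theta_b'=\beta_0$ in case (3).
- $\Pi_b=I-A\widehat\Gamma_{b-1}^{-1}$ if $n_b\le N_{b-1}$ and $\mathcal E_{b-1}$ holds, and $\Pi_b=0$ otherwise.

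On the grid we always have $\|\theta_b-\beta_0\|\le\ell^2N_b^{-1/2}$ and $\|\Pi_b\|\le C\ell^4N_b^{-1/6}\le1$. Azuma's inequality, applied observation by observation, and (S1) give, with high probability for all $b$ and $k$,
$$\Big\|\sum_{j\le b}\Pi_j(\tau_k)\sum_{i\in D_j}(\psi_i-\Psi)(\theta_j,\theta_j')(\tau_k)\Big\|\le C\ell^5N_b^{1/3}.\tag{S2}$$

For each $k$, apply Lemma S1(iii) with $\beta^*=\beta_0(\tau_k)$ to the constant centers $\beta_0(\tau_k)$ and to the centers $\theta_j(\tau_k)+\xi/\sqrt{N_j}$, where $\xi\in\{0,\xi_1,\dots,\xi_s\}$. Work on the event where these bounds, Lemma S1(i)–(ii), (S2) and, if relevant, (3) hold. We assume $\mathcal E_j$ for all $j<b$, and derive (4), (5) and $\mathcal E_b$. The constants come only from the bounds just listed and the fixed thresholds in $\mathcal E_j$, so they do not grow with $b$.

*Step 1: localization.* Fix $k$, evaluate paths at $\tau_k$ unless stated otherwise, and put $\mu(\beta)=E\nu_i(\beta)$. Since $\widehat\Gamma_{b-1}\succeq\lambda I/2$ when $b\ge2$, the objective in (2) is convex. One of its subgradients is
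$$S(\beta)=N_{b-1}\widehat\Gamma_{b-1}(\beta-\widehat\beta_{b-1})+\sum_{i\in D_b}\Big\{\nu_i(\beta)-\tau_LZ_i-\sum_{r<k}h_r\rho_i(\gamma_b(\tau_r))\Big\}.$$
We have $N_{b-1}(\theta_b-\widehat\beta_{b-1})=-n_b(\theta_b-\beta_0)$ and $\Psi(\theta_b,\theta_b)=O(\ell^2N_b^{-1/2})$. Hence Lemma S1(i) gives, uniformly in $\beta$,
$$S(\beta)=N_{b-1}\widehat\Gamma_{b-1}(\beta-\theta_b)+n_b\{\mu(\beta)-\mu(\theta_b)\}+O\Big(\ell^2\sqrt{n_b}+n_b\sum_{r<k}h_r\|\gamma_b(\tau_r)-\theta_b(\tau_r)\|\Big).$$
In case (3), the last sum is absorbed into $\ell^2\sqrt{n_b}$.

By (C2) and (C3), the Jacobian of $\mu$ is at least $\lambda I/2$ within a fixed distance $2\epsilon_*$ of the true path. For $\|\beta-\theta_b\|\le\epsilon_*$, the inner product of the first two terms with $\beta-\theta_b$ is therefore at least $\lambda N_b\|\beta-\theta_b\|^2/2$. A convex function with a strictly outward subgradient at every point of a sphere attains its minimum, and does so only in the enclosed ball. Thus $\epsilon_k=\|\widehat\beta_b(\tau_k)-\theta_b(\tau_k)\|$ satisfies
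$$\epsilon_k\le C\Big(\ell^2\sqrt{n_b}/N_b+\sum_{r<k}h_r\epsilon_r\Big),$$
provided that the right side is at most $\epsilon_*$. Induction on $k$ bounds that side by $C\ell^2\sqrt{n_b}N_b^{-1}\prod_r(1+Ch_r)=o(1)$. Consequently
$$\max_k\epsilon_k\le\delta_b,\qquad\|\widehat\beta_b-\beta_0\|\le C\ell^2N_b^{-1/2}.$$
The same holds at every earlier batch. By Lemma S1(iii), for all $b'\le b$, $k$ and $\xi$,
$$\Big\|\sum_{j\le b'}\big\{\mathbb G_j(\widehat\beta_j(\tau_k)+\xi/\sqrt{N_j})-\mathbb G_j(\beta_0(\tau_k))\big\}\Big\|\le C\ell^3N_{b'}^{1/3}.\tag{S3}$$
This also holds with $\gamma_j(\tau_k)$ as the first argument.

*Step 2: the matrices.* Unroll the recursion for $N_b\widehat\Gamma_b$ and split $\nu_i$ into its mean and its centered part. Since $\sum_l\xi_l\zeta_l^{\rm T}=I$, the means contribute
$$\sum_{j\le b}n_j\{A+O(\ell^2N_j^{-1/2})\}=N_bA+O(\ell^2N_b^{1/2}).$$
The centered part consists of differences of the summands in (S3), multiplied by the increasing weights $\sqrt{N_j}$. Summation by parts bounds it by $C\ell^3N_b^{5/6}$. The same argument applies to $\widehat J_b$. For $\widehat W_b$, use (S3) with $\xi=0$ and Lemma S1(i). Passing from the grid to $\mathcal T$ adds $O(m)$. This proves (5).

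*Step 3: replacing the weights by $A$.* At level $\tau_k$, optimality in (2) gives
$$N_{j-1}\widehat\Gamma_{j-1}(\widehat\beta_j-\widehat\beta_{j-1})=-S_j,\qquad S_j=\sum_{i\in D_j}\psi_i(\widehat\beta_j,\gamma_j)+O(t_j(\widehat\beta_j)).$$
Put $e_j=N_{j-1}(\widehat\Gamma_{j-1}-A)(\widehat\beta_j-\widehat\beta_{j-1})$, with $e_1=0$. We claim that $\|\sum_{j\le b}e_j\|\le C\ell^6N_b^{1/3}$.

If $n_j>N_{j-1}$, then $\|e_j\|\le C\ell^6N_{j-1}^{1/3}$. The sample size more than doubles at each such batch, so these bounds sum geometrically.

For the remaining batches, $e_j=-\Pi_jS_j$. By Step 1,
$$S_j=\sum_{i\in D_j}(\psi_i-\Psi)(\theta_j,\theta_j')+n_j\Psi(\widehat\beta_j,\gamma_j)+O\Big(\omega_j(\theta_j(\tau_k))+\sum_{r<k}h_r\omega_j(\theta_j'(\tau_r))\Big).$$
The contribution of the first term is bounded by (S2). The second contributes at most $C\ell^6\sum_{j\le b}n_jN_j^{-2/3}$. The third contributes at most $C\ell^3N_b^{1/3}$, by Lemma S1(iii). The claim follows from (S1).

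*Step 4: telescoping.* Put $x_j=A(\widehat\beta_j-\beta_0)$ and $y_j=A(\gamma_j-\beta_0)$. By (1), (S3) and Lemma S1(ii)–(iii),
$$\sum_{j\le b}S_j=\sum_{i\le N_b}\eta_i+\sum_{j\le b}n_j(x_j-Vy_j)+O(\ell^3N_b^{1/3}+N_bm+\ell^5).$$
Here $\ell^5$ accounts for the quadratic terms in (1), because $\sum_jn_j/N_j\le1+\ell$. We also have
$$N_{j-1}(x_j-x_{j-1})+e_j+S_j=0,\qquad N_{j-1}(x_j-x_{j-1})+n_jx_j=N_jx_j-N_{j-1}x_{j-1}.$$
Summing over $j\le b$ gives (4) on the grid. Lemma S1(ii) extends it to $\mathcal T$.

*Step 5: closing the induction.* By Lemma S1(i) and (C4), equation (4) has the form $x_j=(PVy)_j+\chi_j$ for $j\le b$, where $\|\chi_j\|\le C\sqrt{\ell/N_j}$. In case (3), inequality (S1) gives $\|x_b\|\le C\ell N_b^{-1/2}$.

In the recursive case $y=x$. The operators $P$ and $V$ commute, because they act on different indices, so $x=\sum_dP^dV^d\chi$. By (S1), for $a\in\{1/2,2/3,0\}$,
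$$\|u_j\|\le N_j^{-a}\text{ for all }j\le b\quad\Longrightarrow\quad\sum_d\|(P^dV^du)_b\|\le\sum_d\frac{(3C)^d}{d!}N_b^{-a}.\tag{S4}$$
Thus $\|x_b\|\le C\sqrt{\ell/N_b}$. In both cases, these bounds and (5) imply $\mathcal E_b$. ∎

**Proof of Proposition 2.** We have $(Uu)_1=0$ and $(Uu)_b=q_b\{(Pu)_{b-1}-u_b\}$ for $b\ge2$. Adding batch $b$ increases the weighted sum of squares about the running mean by $n_bq_b\{u_b-(Pu)_{b-1}\}^2$. Therefore
$$|u|_*^2=\langle u,a_0\rangle^2+\sum_{b\ge2}\frac{n_b}N\frac{(Uu)_b^2}{q_b}\ \ge\ \langle u,a_0\rangle^2+|Uu|_*^2.$$
The equality says that $u\mapsto(\langle u,a_0\rangle,\{q_b^{-1/2}(Uu)_b\}_{b\ge2})$ is an isometry between two $B$-dimensional spaces. It is thus unitary, which gives $UU^*={\rm diag}(q_b)$.

(i) Orthogonality follows from $Ua_0=0$, and $|a_d|_*\le|a_1|_*$ holds because $U$ is a contraction. Next, $|a_1|_*^2=\sum_bn_bq_b/N$. This is at least
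$$\sum_b\frac{n_bN_{b-1}}{N^2}=\frac12\Big(1-\sum_b\frac{n_b^2}{N^2}\Big)\ge\frac12\Big(1-\frac{\tilde n}N\Big).$$
For the upper bound, use $n_bq_b\le N_{b-1}\le N-\tilde n$ for one largest batch, and $n_bq_b\le n_b$ for the others.

(ii) The inequality above gives $\langle u,a_d\rangle^2=\langle U^du,a_0\rangle^2\le|U^du|_*^2-|U^{d+1}u|_*^2$. Hence $\sum_d\langle u,a_d\rangle^2\le|u|_*^2$, and (ii) follows by duality.

(iii) We have $(P^*v)_b=\sum_{j\ge b}(n_j/N_j)v_j$ and $\sum_{j\ge b}n_j/N_j\le1+\log(N/N_b)$. By induction,
$$|a_d(b)|\le\{2+\log(N/N_b)\}^d.$$
Thus $\sum_b(n_b/N)a_d(b)^4\le\int_0^1(2-\log u)^{4d}\,du<\infty$. By (6) and the Cauchy–Schwarz inequality,
$$\langle a_{d+1},a_{e+1}\rangle=\langle UU^*a_d,a_e\rangle=q\langle a_d,a_e\rangle+o(1).$$
Induction from (i) completes the proof. ∎

### B. Proofs of the theorems

Write $w_b=n_b^{-1}\sum_{i\in D_b}\eta_i$, and extend $\langle\cdot,a_d\rangle$ linearly to sequences of paths.

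**Proof of Theorem 1.** Equation (4) reads $(I-PV)x=-Pw+r$. By (S4), the contribution of $r$ to $x_B$ is $O(\ell^6N^{-2/3}+m)$. Since $\Phi-I=V\Phi$, we have $\mathcal L_d=V^d\Phi^{d+1}$ and $\|\mathcal L_d\|\le C^{d+1}/d!$. The factorization $I-PV=(I-V)(I-UV\Phi)$ gives
$$(I-PV)^{-1}=\sum_dU^d\mathcal L_d.$$
Finally, $(U^dPw)_B=(PU^dw)_B=\langle U^dw,a_0\rangle=\langle w,a_d\rangle$. This proves (8).

Put $\Omega_{d,N}=\sqrt N\langle w,a_d\rangle$. The cross-covariance of $\Omega_{d,N}$ and $\Omega_{e,N}$ is $\langle a_d,a_e\rangle$ times the covariance function of $\eta_1$. For fixed $d$, the independent summands of $\Omega_{d,N}$ have two properties:

- They are bounded by $C(2+\ell)^d/\sqrt N\to0$.
- Their expected squared oscillations over an interval of length $\epsilon$ sum to at most $C\epsilon|a_d|_*^2\le C\epsilon$, by (C2) and (C3).

These give the Lindeberg condition, mean-square equicontinuity and $L_2$ bracketing numbers of order $\epsilon^{-2}$. By the bracketing central limit theorem for triangular arrays (van der Vaart and Wellner, 1996, Theorem 2.11.9), those three conditions imply that $\Omega_{d,N}$ is asymptotically tight. By the Lindeberg theorem and Proposition 2(iii), any finite collection of these processes converges jointly to the corresponding $q^{d/2}\Omega_d$.

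Each $\Omega_{d,N}$ is a martingale in $\tau$, so Doob's inequality gives $E\|\Omega_{d,N}\|\le C$ uniformly in $d$ and $N$. The bound on $\|\mathcal L_d\|$ therefore makes the tail of the series uniformly negligible. This proves (9), the sign being immaterial. ∎

**Proof of Theorem 2.** Every subsequence has a further subsequence along which all $\langle a_d,a_e\rangle$ converge. Along it, the preceding proof gives a centered Gaussian limit with covariance $\lim\Sigma_N$. Asymptotic normality follows once we show that $\Sigma_N\succeq\Sigma^{(0)}\succ0$.

Fix a unit vector $v$ and put $\phi_d=v^{\rm T}A(\tau)^{-1}(\mathcal L_d\eta_1)(\tau)$. By Proposition 2(i),
$$v^{\rm T}\Sigma_Nv=E\Big|\sum_{d\ge0}\phi_da_d\Big|_*^2=E\phi_0^2+E\Big|\sum_{d\ge1}\phi_da_d\Big|_*^2.$$
By Proposition 2(ii), this lies between $E\phi_0^2=v^{\rm T}\Sigma^{(0)}v$ and $\sum_dE\phi_d^2=v^{\rm T}\Sigma^{(1)}v$. The last term is at most $C|a_1|_*^2$, which gives the upper bound on the excess.

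For the lower bound, let $\mathcal I_z(u,\cdot)$ solve $d\mathcal I_z=zG\mathcal I_z\,dH$ with $\mathcal I_z(u,u)=I$. Variation of constants gives
$$\{(I-zV)^{-1}\eta_1\}(\tau)=\int_{[\tau_L,\tau]}\mathcal I_z(u,\tau)\,d\eta_1(u),$$
where $d\eta_1$ has the atom $\eta_1(\tau_L)$ at $\tau_L$. Write $\mathcal I_z=\sum_d(z-1)^d\mathcal K_d$. Since $(I-zV)^{-1}=\sum_d(z-1)^d\mathcal L_d$, comparison of coefficients and the martingale isometry yield
$$(\mathcal L_d\eta_1)(\tau)=\int_{[\tau_L,\tau]}\mathcal K_d(u,\tau)\,d\eta_1(u),\qquad{\rm Cov}\{(\mathcal L_d\eta_1)(\tau),(\mathcal L_e\eta_1)(\tau)\}=\int_{[\tau_L,\tau]}\mathcal K_d\,\Upsilon(du)\,\mathcal K_e^{\rm T}.\tag{S5}$$

Put $t=H(\tau)-H(u)$. Picard iteration gives $\mathcal I_z=\sum_jz^jQ_j$, with $Q_1=\int_u^\tau G\,dH$ and $\|Q_j\|\le(Ct)^j/j!$. Hence $\mathcal K_d=\sum_{j\ge d}\binom jdQ_j$. As $G$ is Lipschitz,
$$\mathcal K_1=tG(\tau)+O(t^2),\qquad\sum_{d\ge2}\|\mathcal K_d\|=O(t^2).$$

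The matrix $G(\tau)$ is invertible because $-J\succeq A\succ0$. Also $W(u)\succeq\lambda\epsilon_*I/2$. Indeed, $W(u)$ dominates the integral of the Jacobian of $\mu$ over upward shifts of the intercept by at most $\epsilon_*$. By (S5), this already gives $\Sigma^{(0)}\succ0$. Using (S5), the triangle inequality and $|a_d|_*\le|a_1|_*$, we obtain
$$E\Big|\sum_{d\ge1}\phi_da_d\Big|_*^2\ge c\,|a_1|_*^2\int_0^{H(\tau)-H(\tau_L)}(ct-Ct^2)_+^2\,dt.$$
The integral is positive, and Proposition 2(i) finishes the proof. ∎

**Proof of Theorem 3.** (i) Since $W\succ0$, we have $R>0$. Differentiate the definition of $R$ and the identity
$$P\{Y\le Z^{\rm T}\beta_0(u),\Delta=1\mid Z\}=\tau_L+\int_{\tau_L}^uR\,dH$$
with respect to $H(u)$, and denote this derivative by a dot. For almost every $u$, with the densities evaluated at $Z^{\rm T}\beta_0(u)$,
$$(f_0+f_1)Z^{\rm T}\dot\beta_0=-\dot R,\qquad f_1Z^{\rm T}\dot\beta_0=R.$$
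Thus $G=(\dot R/R)I$. Writing $L=\log\{R(u)/R(\tau)\}$, we get $\mathcal I_z=e^{-zL}I$ and $\mathcal K_d=e^{-L}(-L)^dI/d!$. It follows that
$$\sum_dq^d\mathcal K_d^2=e^{-2L}I_0(2\sqrt q\,L)\,I.$$
Insert this into (S5), using $W=R\,E(ZZ^{\rm T})$ and $R(\tau_L)=1-\tau_L$.

(ii) The recursive case follows from (i) with $q=1$. For the others, let $n=N/B$. Apply the recursive case of Proposition 1 to each $D_b$ and each $D_1\cup\dots\cup D_b$, regarded as a single batch. With probability $1-O(B/n)$, all these fits have error at most $C\sqrt{\ell/n}$. Since $B=o(\sqrt\ell)$, they satisfy (3), as does the true path on the grid.

Up to $o_p(N^{-1/2})$ uniformly in $b$, the local, running oracle and true choices have $y_b$ equal to $-\Phi w_b$, $-\Phi(Pw)_b$ and $0$. Substitute these into (4), using $V\Phi=\Phi-I$ and $P^*a_0=a_0+a_1$. Up to $o_p(N^{-1/2})$, the respective values of $-x_B$ are
$$\Phi\langle w,a_0\rangle,\qquad\Phi\langle w,a_0\rangle+(\Phi-I)\langle w,a_1\rangle,\qquad\langle w,a_0\rangle.$$
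The processes $\Omega_{0,N}$ and $\Omega_{1,N}$ have independent, identically distributed limits, and $\Phi$ has kernel $e^{-L}$. The squared kernels therefore total $e^{-2L}$, $e^{-2L}+(1-e^{-L})^2$ and $1$. Multiplying by $e^{2L}$ gives the stated factors. Their ordering follows from
$$0<\sum_{d\ge1}(L^d/d!)^2<(e^L-1)^2<e^{2L}-1.$$

(iii) By Markov's inequality, (3) fails with probability at most $MB^{3/2}/\ell\to0$. Subtracting the oracle expansion from (4) gives
$$\sqrt N(\widehat\beta_B-\widetilde\beta)=\sqrt NA^{-1}V\langle y+\Phi w,a_0\rangle+o_p(1).$$
Take the first coordinate at $\tau$, fix $\epsilon\in(0,1/2]$, and split the leading term as $X_1+X_2+X_3$. Here $X_1$ collects the batches $b\le(1-\epsilon)B$. Among the remaining batches, $X_2$ collects the terms in $w$ and $X_3$ the terms in $y$.

The variable $X_2$ is independent of $X_1$ and converges to a centered normal law with variance $\epsilon\sigma^2$. We have $\sigma>0$, because $V\Phi$ has kernel $\mathcal I_1-I=tG(\tau)+O(t^2)$. With $a=\sigma\sqrt\epsilon/8$, the bound on the normal density gives
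$$\limsup P(|X_1+X_2|\le2a)\le1/4.$$
Also $E|X_3|\le CM\epsilon$ for large $N$, so $P(|X_3|>a)\le8CM\sqrt\epsilon/\sigma$. This is at most $1/4$ when $\sqrt\epsilon$ is a small constant times $1/M$. Hence $\liminf P(|X_1+X_2+X_3|>a)\ge1/2$, which proves the claim. ∎

**Proof of Theorem 4.** Work on the event of Proposition 1. By (S1), $\|\widehat\beta_B-\bar\beta\|\le C\sqrt{\ell/N}$. Subtracting $\bar\beta$ from (7) and applying the discrete Gronwall inequality gives $\|\check\beta-\bar\beta\|\le C\sqrt{\ell/N}$. By (5), replacing $\widehat\Gamma_B$ and $\widehat J_B$ by $A$ and $J$ in (7), and passing from the grid to $\mathcal T$, causes an error $O(\ell^4N^{-2/3}+m)$. Therefore
$$(I-V)A(\check\beta-\beta_0)=A(\widehat\beta_B-\beta_0)-VA(\bar\beta-\beta_0)+O(\ell^4N^{-2/3}+m).$$
By (4), the right side equals $-N^{-1}\sum_i\eta_i+O(\ell^6N^{-2/3}+m)$. Proposition 1 with a single batch gives the same equation for $\widetilde\beta$. Subtract the two equations and apply the bounded operator $A^{-1}\Phi$. ∎

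### C. An empirical process lemma

**Lemma S1.** *Under (C1)–(C4), each of the following holds with high probability for all $b$.*

*(i) $\sup_\beta\|\mathbb G_b(\beta)\|\le C\sqrt{\ell n_b}$ and $\sup_\beta\|\sum_{j\le b}\mathbb G_j(\beta)\|\le C\sqrt{\ell N_b}$.*

*(ii) For all $k<K$ and $\tau\in[\tau_k,\tau_{k+1}]$,*
$$\Big\|\sum_{j\le b}\{\mathbb G_j(\beta_0(\tau))-\mathbb G_j(\beta_0(\tau_k))\}\Big\|\le C(N_bm+\ell).$$

*(iii) Let $\beta^*$ be nonrandom, and let $\theta_j$ be $\mathcal F_{j-1}$-measurable vectors with $\|\theta_j-\beta^*\|\le2\ell^2N_j^{-1/2}$. Then, with constants not depending on these vectors,*
$$\sum_{j\le b}\omega_j(\theta_j)+\Big\|\sum_{j\le b}\{\mathbb G_j(\theta_j)-\mathbb G_j(\beta^*)\}\Big\|\le C\ell^3N_b^{1/3}.$$

**Proof.** (i) Each entry of $g_i$ is a fixed bounded function times a half-space indicator. For such a VC class, the expected supremum of a centered sum of $n$ terms is at most $C\sqrt n$. The bounded differences inequality gives the claim.

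(ii) If $\|\beta-\theta\|\le\delta$, then $g_i(\beta)=g_i(\theta)$ unless observation $i$ lies in the band $|Y_i-Z_i^{\rm T}\theta|\le\|Z_i\|\delta$. This band has probability at most $C\delta$. Take $\theta=\beta_0(\tau_k)$ and $\delta=Cm$, and apply Bernstein's inequality to the number of observations in the band.

(iii) The second sum is a martingale in the individual observations, with bounded increments. By the band estimate and (S1), its predictable variation is at most $v=C\ell^2N_b^{1/2}$. Freedman's (1975) inequality bounds the probability that a coordinate exceeds $x$ in absolute value by $2\exp\{-x^2/(2v+Cx)\}$. This sum is thus $O(\ell^{3/2}N_b^{1/4})$ with high probability.

For the first sum, put $\kappa_j=n_j\delta_j$ and separate two kinds of batches.

If $\kappa_j\le1$, then $\omega_j(\theta_j)\le C(M_j+\kappa_j)$, where $M_j$ counts the observations of $D_j$ in the band of radius $\delta_j$ around $\theta_j$. Given $\mathcal F_{j-1}$ this count is binomial, so $E(e^{M_j}\mid\mathcal F_{j-1})\le e^{C\kappa_j}$. By iterated conditioning and Markov's inequality, these batches contribute at most $C(\ell+\sum\kappa_j)$ with high probability.

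If $\kappa_j>1$, condition on $\mathcal F_{j-1}$. Cover the ball of radius $\delta_j\le1$ by at most $(3N)^p$ balls of radius $1/N$ centered inside it. At all these centers, Bernstein's inequality bounds the increment of $\mathbb G_j$ from $\theta_j$ by $C(\sqrt{\ell\kappa_j}+\ell)$ with high probability. Band counts bound the oscillation within every small ball by $C\ell$. Moreover, $\sup_\beta t_j(\beta)\le p$ almost surely: any $p+1$ covariate vectors satisfy a nontrivial linear relation, which their continuously distributed responses almost surely violate. Hence $\omega_j(\theta_j)\le C\ell\sqrt{\kappa_j}$.

Finally,
$$\min(\kappa_j,\sqrt{\kappa_j})\le\kappa_j^{2/3}=\ell^2n_jN_j^{-2/3}.$$
The right side is linear in $n_j$, so (S1) bounds its sum by $3\ell^2N_b^{1/3}$ for every schedule. ∎
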